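# TRAINING HEAVY HITTER ORACLES FROM THE SKETCH: A REDUCTION FROM FREQUENCY ESTIMATION TO SUPERVISED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning-based sketches consult a model, trained in advance, that tells them which items are heavy. We show that such a model can be trained after the stream, from the sketch, by any supervised learning algorithm. Our linear sketch produces exactly distributed random examples of the form "does item $i$ occur at least $\theta$ times?" and labels them correctly with high probability. Its size is governed by the number of mistakes the learner makes, which can be far below the number of examples.

Consequently, for every input and every set of $2^d$ models chosen after the stream, $\tilde O(\kappa d/\varepsilon^2)$ bits suffice to come within a factor $1+\varepsilon$ of the error of the best model, or of any $d$-bit algorithm. Here $\kappa=1$ if the query distribution is known. If queries are distributed like the stream, we need predicted upper bounds that are within a factor $\kappa$ of the frequencies. In that setting we prove that $\Omega(\kappa d/\varepsilon^2)$ bits are necessary for $\kappa\ge2$, small $\varepsilon$ and large enough universes. We assume polynomially bounded counts and fully random hash functions. Decoding takes time polynomial in the size of the universe, plus logarithmically many calls to the learner.

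## 1. INTRODUCTION

A streaming algorithm must discard almost all of its input. A learning algorithm finds patterns that would make the loss harmless, but it needs labeled data to find them. In frequency estimation the two needs conflict, because the labels are the very counts that cannot be stored.

The task is to read a stream of items once, in little memory, and then estimate the number of occurrences $f_i$ of a queried item $i$. The standard solutions are Count-Sketch (Charikar et al., 2002) and Count-Min (Cormode & Muthukrishnan, 2005). Hsu et al. (2019) set the goal of a general framework that exploits patterns in the data without being told what they are. They train a heavy hitter oracle on earlier data and give each predicted heavy item its own counter. On Zipfian inputs this lowers the error by up to a logarithmic factor.

That design reaches the goal only in part. It needs a training period with known counts. It also uses the model only to prevent collisions. If a simple unknown rule explained every count in the stream, the sketch would still spend one counter on each item it wanted to know exactly.

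We give a sketch that can exploit whatever pattern a supervised learner can find. Let the heavy hitter oracle take the threshold as a second input, so that $h(i,\theta)$ predicts whether $f_i\ge\theta$. Such a classifier yields frequency estimates, and its classification error bounds their absolute error. We train it in rounds, doubling the training set each time. In each round we subtract the current estimates from a fresh linear sketch, which then only has to reveal where the classifier is wrong.

The difficulty is that a sketch gives approximate counts. It cannot label an example whose threshold is close to $f_i$, and an arbitrary learner need not tolerate our dropping or mislabeling such examples. Our main idea is to let the randomness of the sketch decide *which items receive a close threshold*. Those items turn out to be ones that the sketch has measured precisely, and the thresholds still have exactly the right joint distribution.

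We make the following contributions, under the assumptions of Section 3.

- **A black-box reduction.** One sketch, with $O(K\log^3n)$ counters for $n$ items, runs any learner on ever larger random samples of the true counts. It continues until the expected number of mistakes per sample reaches $\Omega(K/\kappa)$. The factor $\kappa$ is $1$ for a known query distribution. For queries distributed like the stream, it is the accuracy of a predicted upper bound on each count.
- **Near-optimality on every input.** With $\tilde O(\kappa d/\varepsilon^2)$ bits, the error is within $1+\varepsilon$ of the best of any $2^d$ models, given a procedure that minimizes training error over them. The same holds against any $d$-bit algorithm, with exhaustive search as the learner. No Zipf law or independence between counts is assumed.
- **A matching lower bound.** For queries distributed like the stream and models chosen after the stream, the dependence on $\kappa$, $d$ and $\varepsilon$ is jointly optimal up to logarithmic factors, once the universe is large enough.

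## 2. RELATED WORK

**Learning-based frequency estimation.** Aamand et al. (2019) tightened the analysis of Hsu et al. (2019). The smallest error we know of for Zipfian streams with a heavy hitter oracle is due to Aamand et al. (2023), and is matched by learned Misra-Gries (Aamand et al., 2025). Schmierer & Bercea (2026) show that a logarithmic increase in space can replace the oracle on such streams. Du et al. (2021) and Bertsimas & Digalakis (2020) study how to train the predictor or the hash function on earlier data. Yuan et al. (2024; 2026) are closest to us in spirit, since they train neural decoders from the counters without ground truth. To our knowledge, none of these works gives a reduction for arbitrary learners, or a guarantee against all algorithms on all inputs.

**Recovery with a model.** Compressed sensing can exploit generative models and denoisers (Metzler et al., 2016; Bora et al., 2017; Jalal et al., 2021), typically with dense matrices and Euclidean error. For a known query distribution, the $\ell_1$ sketch of Indyk (2006) and a union bound already select a near-best model out of $2^d$. That method touches all of its $O(d/\varepsilon^2)$ counters on each update and searches the models exhaustively. In that setting our contribution is the reduction to ordinary learning, with polylogarithmic update time. The frequency-weighted error of Hsu et al. is not a norm of the residual, so norm sketches do not directly apply to it.

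**Techniques.** Our data structure is the subsampled Count-Sketch of Indyk & Woodruff (2005), and only its decoder is new. Measuring items with random precision is the idea behind precision sampling (Andoni et al., 2011). Jayaram & Woodruff (2018) sample an index from a sketch with essentially exact probabilities, whereas we need comparisons with random thresholds for all items jointly. Refining an estimate until a comparison is decided is classical in exact simulation (Devroye, 1986). Decoding each sketch with the help of the previous approximation appears in Kapralov et al. (2014), and paying only for a learner's mistakes appears in distributed learning (Balcan et al., 2012). Our lower bound uses strong data processing (Ahlswede & Gács, 1976), as Hadar et al. (2019) do for correlation estimation.

## 3. PRELIMINARIES

The universe is $[n]=\{1,\dots,n\}$. The stream may insert and delete items, and its final counts $f_i$ are integers in $[0,M]$, where $M\le n^{O(1)}$. The stream does not depend on the algorithm's random choices. Hash functions are fully random, and we do not charge for storing them or the predictor.

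"With high probability" means with probability at least $1-n^{-c}$, for any desired constant $c$. Hidden constants depend on $c$ and on the exponent of $M$. The notation $\tilde O$ hides powers of $\log n$.

### 3.1. ESTIMATION ERROR

Hsu et al. measure the expected absolute error of a random query. When queries are distributed like the stream, this is

$$\mathrm{Err}(g)=\frac1N\sum_i f_i\,|f_i-g_i|,\qquad N=\sum_i f_i .$$

We work with the unnormalized loss

$$L(g)=\sum_i q_i\,|f_i-g_i| \tag{3.1}$$

in two settings. In both, an integer $w_i\in[M]$ is available whenever item $i$ is processed, and $m_i$ denotes a known upper bound on $f_i$.

**Known queries.** Item $i$ is queried with probability proportional to $w_i$. We set $q_i=w_i$, $m_i=M$ and $\kappa=1$.

**Stream queries.** A *magnitude oracle* supplies upper bounds $w_i\ge f_i$. For a parameter $\kappa\ge1$ we set $q_i=\max(f_i,\lceil w_i/\kappa\rceil)$ and $m_i=w_i$. The oracle is *$\kappa$-accurate* if $w_i\le\kappa f_i$ for all $i$, and then $L=N\cdot\mathrm{Err}$. Our bounds on $L$ also hold for looser upper bounds, for which $L\ge N\cdot\mathrm{Err}$.

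In both settings,

$$q_i\le w_i\le\kappa q_i. \tag{3.2}$$

### 3.2. HEAVY HITTER CLASSIFIERS

An *example* is a pair $(i,\theta)$ with $\theta\in[m_i]$. Its label is $\mathbf 1[f_i\ge\theta]$. A *sample at rate $\lambda$* contains each labeled example $(i,\theta)$ an independent $\mathrm{Poisson}(\lambda q_i)$ number of times. Equivalently, it consists of a Poisson number of i.i.d. examples, drawn with probabilities proportional to $q_i$.

A *learner* is any procedure that maps a sample to a classifier $h(i,\theta)\in\{0,1\}$. It may use features of the items and its own random bits. Define

$$\mathrm{err}(h)=\sum_i q_i\cdot\big|\{\theta\in[m_i]:h(i,\theta)\ne\mathbf 1[f_i\ge\theta]\}\big|,\qquad g^h_i=\sum_{\theta\in[m_i]}h(i,\theta).$$

A fixed classifier makes $\mathrm{Poisson}(\lambda\,\mathrm{err}(h))$ mistakes on a sample at rate $\lambda$. Since $f_i=\sum_{\theta\in[m_i]}\mathbf 1[f_i\ge\theta]$, we have

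$$L(g^h)\le\mathrm{err}(h). \tag{3.3}$$

Conversely, an integer vector $g$ with $0\le g_i\le m_i$ gives the classifier $\mathbf 1[g_i\ge\theta]$, whose error is exactly $L(g)$.

### 3.3. COUNT-SKETCH INTERVALS

A Count-Sketch table for a vector $x$ has $R$ independent rows. Each row assigns every item a random bucket and a random sign, and each bucket holds the signed sum of its entries. A row estimates $x_i$ by the bucket of $i$ times the sign of $i$. We take $R$ divisible by $4$. The *quartile interval* of $i$ runs from the $(R/4)$-th smallest to the $(R/4)$-th largest row estimate.

## 4. LEARNING FROM THE SKETCH

Fix an integer $K$ with $C\log n\le K\le n$, where $C$ is a large constant. Round $t$ uses the rate $\lambda_t=2^t/(4nM^2)$. Let $T$ be the first index with $\lambda_T\ge K$, and let $J$ be the least integer with $2^{J+1}>2\lambda_TM$. Both are $O(\log n)$.

In each round $t\in[T]$, every item has an independent uniform hash value $u_i\in(0,1]$. For $j=0,\dots,J$, *level $j$* of that round is a Count-Sketch table for the entries $w_if_i$ of the items in

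$$V_j=\{i:u_i\le2^{-j}\}.$$

Each table has $R=\Theta(\log n)$ rows of $64K$ buckets, and all hash functions are independent. An insertion or deletion of $i$ feeds $\pm w_i$ to the tables that contain $i$. Nothing here depends on the learner.

To build a sample at rate $\lambda$, the decoder draws a *configuration* $\Pi_i$ for each item. This places an independent $\mathrm{Poisson}(\lambda)$ number of points in every cell $(\theta,\theta')\in[m_i]\times[w_i]$. Call this law $P_i$. Each point with $\theta'\le q_i$ contributes the example $(i,\theta)$, which gives a sample at rate $\lambda$.

The *thresholds* of $\Pi_i$ are the values $\theta$ of its points and, for stream queries, also the values $\theta'$. Given $\Pi_i$, the examples of $i$ and their labels depend on $f_i$ only through its comparisons with these thresholds. Any fixed integer is a threshold with probability at most

$$\rho_i=2\lambda w_i,$$

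because at most $2w_i$ cells produce it.

We say that $x$ *cuts* the integer interval $\{a,\dots,b\}$ if $a<x\le b$. We call $b-a$ the *length* of the interval. It equals the number of integers that cut it.

**Algorithm 1** Drawing thresholds together with their comparisons

```
 1: procedure COMPARE(tables of one round, guess g)
 2:   for every item i: make i active; I_i ← {0,…,m_i}; E_i ← all configurations
 3:   for j = 0,…,J do
 4:     subtract the entries w_l·g_l, l ∈ V_j, from the table of level j
 5:     for each active item i do
 6:       Q ← quartile interval of i in that table
 7:       I_i ← I_i ∩ (g_i + Q/w_i)
 8:       if I_i is empty or has length > 2^(−j−1)/ρ_i then
 9:         raise the flag; I_i ← {0}
10:       E' ← configurations that have a threshold cutting I_i
11:       if u_i ≤ P_i(E') then E_i ← E'
12:       else draw Π_i from P_i conditioned on E_i \ E', with fresh coins;
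13:            f̂_i ← min I_i; retire i
14:   return (Π, f̂, flag)
```

**Algorithm 2** Decoding

```
 1: procedure DECODE(Learner)
 2:   g ← 0
 3:   for t = 1,…,T do
 4:     (Π, f̂, flag) ← COMPARE(tables of round t, g), at rate λ_t
 5:     if the flag is raised then return g
 6:     build the sample from Π, using f̂ in place of f
 7:     h ← Learner(sample); g ← g^h
 8:   return g
```

Line 11 of Algorithm 1 is the key step. The value $u_i$ determined how precisely the sketch measured $i$. The same value now determines whether $i$ has a threshold that calls for more precision.

### 4.1. ANALYSIS

We describe the results here and give the formal statements and proofs in Sections 6 and 7.

First, Algorithm 1 draws the configurations with exactly the product law, and it gets all comparisons right when the guess is good (Theorem 6.1). The learner therefore behaves as it would with random samples from the full table of counts (Theorem 6.4). The memory needed to reach a given sample size is bounded by the area under its learning curve, up to $\kappa$ and logarithmic factors (Corollary 6.5).

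Second, a learner that minimizes training error comes within $1+\varepsilon$ of the best of $2^d$ classifiers using $\tilde O(\kappa d/\varepsilon^2)$ bits (Theorem 6.6). The same sketch matches every $d$-bit algorithm (Corollary 6.7). Thus, for known queries, tailoring the update procedure to the data can save at most a polylogarithmic factor of memory at fixed $\varepsilon$. For stream queries the same is true once the update procedure knows each count up to a constant factor. Theorem 7.1 shows that an inaccuracy of $\kappa$ does cost a factor $\kappa$ of memory.

Finally, Corollary 6.8 treats the setting of Hsu et al.: Zipfian counts, a perfect heavy hitter oracle and no magnitude oracle. Table 4.1 compares the bounds.

| Algorithm | Err | Analysis |
|---|---|---|
| Learned Count-Min | $\Theta\big(\frac{A\log^2(n/B)}{B\log n}\big)$ | Hsu et al. (2019) |
| Best earlier learned sketch | $O\big(\frac{A}{B\log n}\big)$ | Aamand et al. (2023) |
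| Ours, any $\mathcal G$ containing $0$ | $O\big(\frac{A}{B\log n}\big)$ | Corollary 6.8 |
| Ours, some model in $\mathcal G$ is within $O(\sqrt{f_i})$ of each $f_i$ | $O\big(\frac{\sqrt{A/B}}{\log n}\big)$ | Corollary 6.8 |
| Ours, some model in $\mathcal G$ is exact | $0$ | Corollary 6.8 |

Table 4.1: Errors when the $r$-th largest count is $\Theta(A/r)$. All algorithms use $O(B)$ words and a perfect heavy hitter oracle. Our bounds hold with high probability, for a set $\mathcal G$ of $2^d$ models chosen after the stream and for $\sqrt{n(d+\log n)\log^3n}\le B\le n/2$.

## 5. CONCLUSION

A one-pass sketch can supply a supervised learner with training sets far larger than its own memory. For the two error measures studied here, this matches every other use of learning up to $\kappa$ and polylogarithmic factors of space.

The results have limits. The polylogarithmic overhead exceeds the logarithmic gains of earlier work, so we claim no improvement on streams with no pattern beyond the Zipf law. The decoder uses time and working space polynomial in $n$, and we have run no experiments. It remains open which learners allow sublinear decoding, and how much randomness is really needed.

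## 6. ANALYSIS - FULL PROOFS

### 6.1. EXACT RANDOM COMPARISONS

We first analyze a single round. The only property of $P_i$ used in this subsection is that each integer is a threshold with probability at most $\rho_i$.

**Theorem 6.1.** *Fix $f$ and an integer guess $g$, independently of the randomness of the round. Then Algorithm 1 has the following properties.*

1. *The configurations $\Pi_1,\dots,\Pi_n$ are independent, and $\Pi_i$ has law exactly $P_i$.*
2. *With high probability, either the flag is raised, or $\mathbf 1[\hat f_i\ge x]=\mathbf 1[f_i\ge x]$ for every item $i$ and every threshold $x$ of $\Pi_i$.*
3. *If $\sum_i\min(1,\rho_i|f_i-g_i|)\le K$, then with high probability the flag is not raised.*

For an item that is active at the start of level $j$, let $E_{i,j}$ be its current set $E_i$, and let $E_{i,j+1}$ be the set $E'$ computed for it at that level. Write $p_{i,j}=P_i(E_{i,j})$.

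**Claim 6.2.** *If $i$ is active at the start of level $j$, then $u_i\le p_{i,j}\le2^{-j}$ and $E_{i,j+1}\subseteq E_{i,j}$. The conditioning in line 12 is on an event of positive probability, and every item retires by level $J$.*

*Proof:* At level $0$ we have $p_{i,0}=1$. After lines 8 and 9 of level $j$, at most $2^{-j-1}/\rho_i$ integers cut $I_i$. A union bound gives $p_{i,j+1}\le2^{-j-1}$, and $i$ stays active only if $u_i\le p_{i,j+1}$.

The set of integers that cut $I_i$ never grows, which gives the inclusion. When $i$ retires we have $p_{i,j+1}<u_i\le p_{i,j}$, so $E_{i,j}\setminus E_{i,j+1}$ has positive probability.

Finally, $2^{J+1}>\rho_i$ does not by itself bound the length when $\rho_i$ is small, so we check the last level directly. We have $\rho_i\ge2\lambda_1=1/(nM^2)$. An item with $2^{-j-1}/\rho_i<1$ has an interval of length $0$, hence $p_{i,j+1}=0$, and it retires. This holds at level $J$ provided that $2^{J+1}>nM^2$. **We therefore take $J$ large enough to satisfy this inequality as well as the one in Section 4.** We still have $J=O(\log n)$, so no stated bound changes. $\square$

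In particular, every active item belongs to $V_j$, so line 6 queries a table that contains it.

**Lemma 6.3.** *For every fixed choice of buckets and signs, $(\Pi_1,\dots,\Pi_n)$ has law $P_1\times\cdots\times P_n$.*

*Proof:* The draws in line 12 do not affect later steps of Algorithm 1, so we postpone them to the end. Let $\mathcal F_j$ record which items retired before level $j$, the levels at which they did so, and their values $u_i$. We show two facts by induction on $j$.

- (a) $\mathcal F_j$ determines all intervals and sets computed before level $j$.
- (b) Given $\mathcal F_j$, the values $u_i$ of the active items are independent, and $u_i$ is uniform on $(0,p_{i,j}]$.

Both hold for $j=0$. Assume they hold for $j$. By Claim 6.2, $V_j$ consists of all active items together with the retired items that have $u_i\le2^{-j}$. Hence $\mathcal F_j$ determines $V_j$. It therefore determines the table of level $j$, the new intervals and the sets $E_{i,j+1}$. This proves (a) for $j+1$.

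Given $\mathcal F_j$, the numbers $p_{i,j+1}$ are thus constants. By (b), the active items stay active independently, with probabilities $p_{i,j+1}/p_{i,j}$. Revealing which items retire, and their values, leaves the remaining values independent and uniform on $(0,p_{i,j+1}]$. This proves (b) for $j+1$.

Now let $G_{i,j}=E_{i,j}$ if $i$ is active at the start of level $j$, and let $G_{i,j}=E_{i,l}\setminus E_{i,l+1}$ if it retired at a level $l<j$. Fix sets of configurations $D_1,\dots,D_n$ and put

$$W_j=\prod_iP_i(D_i\mid G_{i,j}).$$

Given $\mathcal F_j$, the factors of $W_{j+1}$ are independent. The factor of a retired item is unchanged. The factor of an active item has conditional mean

$$\frac{P_i(D_i\cap E_{i,j+1})+P_i\big(D_i\cap(E_{i,j}\setminus E_{i,j+1})\big)}{p_{i,j}}=P_i(D_i\mid E_{i,j}).$$

So $(W_j)$ is a martingale. After level $J$ all items have retired, and $W_{J+1}$ is the conditional probability that the postponed draws satisfy $\Pi_i\in D_i$ for all $i$. Therefore

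$$\Pr[\Pi_i\in D_i\text{ for all }i]=\mathbf E[W_{J+1}]=W_0=\prod_iP_i(D_i).\qquad\square$$

*Proof of Theorem 6.1:* Part 1 follows from Lemma 6.3.

For part 2, condition on all the values $u_i$, and fix a level $j$ and an item $i\in V_j$. After line 4, the rows estimate $w_i(f_i-g_i)$ with independent symmetric errors. Each error is nonnegative with probability at least $1/2$, and nonpositive with probability at least $1/2$. By Hoeffding's inequality, the quartile interval contains $w_i(f_i-g_i)$ except with probability $2e^{-R/8}$. Take a union bound over all $i$ and $j$.

On the resulting event, if the flag is never raised, then $f_i\in I_i$ throughout. When $i$ retires, no threshold of $\Pi_i$ cuts $I_i$. Both $f_i$ and $\hat f_i$ lie in $I_i$, so they compare in the same way with every threshold.

For part 3, fix $j$ and define

$$y_l=2^{j+2}\rho_l\,|f_l-g_l|,\qquad Y=\sum_{l\in V_j}\min(1,y_l).$$

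The variable $Y$ is a sum of independent terms in $[0,1]$, and

$$\mathbf E[Y]=2^{-j}\sum_l\min(1,y_l)\le4\sum_l\min(1,\rho_l|f_l-g_l|)\le4K .$$

Hence $\Pr[Y>8K]\le\exp(4(e-1)K-8K)\le e^{-K}$.

Condition on a set $V_j$ with $Y\le8K$, and fix $i\in V_j$ and a row. The sum of $\min(1,y_l)$ over the other items in the bucket of $i$ has mean at most $8K/(64K)=1/8$. By Markov's inequality it is below $1$ with probability at least $7/8$. In that case no term is truncated, so the sum of these $y_l$ is below $1$ too. Since $\rho_l/w_l$ does not depend on $l$, the error of the row, divided by $w_i$, is then below $2^{-j-2}/\rho_i$.

By Hoeffding's inequality, fewer than $R/4$ rows violate this bound, except with probability $e^{-R/32}$. The interval $g_i+Q/w_i$ then has length at most $2^{-j-1}/\rho_i$. By the argument for part 2 it also contains $f_i$, so $I_i$ is never empty. A union bound over $i$ and $j$ completes the proof, because $K$ and $R$ are at least large multiples of $\log n$. $\square$

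### 6.2. ARBITRARY LEARNERS

**Theorem 6.4.** *Consider either setting of Section 3.1, and let $C\log n\le K\le n$. The sketch has $O(K\log^3n)$ counters of $O(\log n)$ bits, and an update touches $O(\log^2n)$ of them in expectation.*

*For every $f$ and every learner, the run of Algorithm 2 can be coupled with independent samples $\Sigma_1,\dots,\Sigma_T$ of $f$ at rates $\lambda_1,\dots,\lambda_T$ so that the following holds with high probability. Let $h_t$ be the output of the learner on $\Sigma_t$.*

1. *For some $\tau\ge1$, the algorithm gives the learner exactly $\Sigma_1,\dots,\Sigma_\tau$ and returns $g^{h_\tau}$.*
2. *If $\tau<T$, then $\lambda_\tau\,\mathrm{err}(h_\tau)>K/(4\kappa)$.*

*Apart from at most $T=O(\log n)$ calls to the learner, decoding takes $\mathrm{poly}(n)$ expected operations on real numbers.*

*Proof:* There are $T(J+1)$ tables of $64KR$ counters. Their final values are polynomially bounded integers, so they can be maintained modulo a number with $O(\log n)$ bits. In each round, an item belongs to at most two levels in expectation.

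The guess used in round $t$ depends only on earlier rounds. By part 1 of Theorem 6.1, the configurations of round $t$ have the product law whatever happened earlier. For rounds that the algorithm does not reach, draw the configurations afresh. The configurations of different rounds are then independent. Let $\Sigma_t$ be the sample built from those of round $t$ and the true vector $f$.

With high probability, the conclusions of parts 2 and 3 of Theorem 6.1 hold in every round that is run. Assume that they do. Every round without a flag then hands $\Sigma_t$ to the learner. In round $1$ we have $g=0$ and $\sum_i\rho_if_i\le2\lambda_1nM^2=1$, so there is no flag and $\tau\ge1$. If the flag is raised in round $\tau+1$, then by (3.2) and (3.3),

$$K<\sum_i2\lambda_{\tau+1}w_i\,|f_i-g_i^{h_\tau}|\le4\kappa\lambda_\tau L(g^{h_\tau})\le4\kappa\lambda_\tau\,\mathrm{err}(h_\tau).$$

It remains to implement lines 11 and 12 of Algorithm 1. The event $E_{i,j+1}$ says that some point lies in a certain set of cells $Z_j$, and these sets decrease with $j$. Its probability is $1-e^{-\lambda|Z_j|}$. To draw from the conditional law, put no point in $Z_j$. If $j\ge1$, put in $Z_{j-1}\setminus Z_j$ a Poisson number of uniform points, conditioned to be positive. Fill the remaining cells independently. The number of cells and the rate are both polynomial in $n$. $\square$

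**Corollary 6.5 (Learning curves).** *In the setting of Theorem 6.4, let $0<\varepsilon\le1$ and $D,\Gamma\ge0$.*

1. *Suppose that, with probability at least $1-\delta$, $\mathrm{err}(h_t)\le D+\Gamma/\lambda_t$ for all $t\in[T]$. If $K\ge8\kappa\Gamma/\varepsilon$, then the output has loss at most $(1+\varepsilon)D$ with probability at least $1-\delta-n^{-c}$.*
2. *Fix $t^*\le T$ and let $\mathcal A=\sum_{1\le t<t^*}\lambda_t\,\mathbf E[\mathrm{err}(h_t)]$. If $K\ge4\kappa\mathcal A/\delta$, then the algorithm obtains $h_{t^*}$ with probability at least $1-\delta-n^{-c}$.*

*In both parts, the probabilities and expectations may include a random choice of $f$ from any distribution, independent of the sketch's randomness.*

Since $\lambda_{t+1}-\lambda_t=\lambda_t$, the quantity $\mathcal A$ is a Riemann sum for the area under the learning curve.

*Proof:* For part 1, assume $\mathrm{err}(h_\tau)>0$, as otherwise there is nothing to prove. Errors are integers and $\lambda_T\ge K$, so $\lambda_\tau\mathrm{err}(h_\tau)\ge K/(4\kappa)$ holds for $\tau=T$ as well as for $\tau<T$. Thus

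$$\mathrm{err}(h_\tau)\le D+\frac{4\kappa\Gamma}{K}\,\mathrm{err}(h_\tau)\le D+\frac\varepsilon2\,\mathrm{err}(h_\tau).$$

Rearranging and applying (3.3) gives the claim.

For part 2, the event $\tau<t^*$ forces $\sum_{t<t^*}\lambda_t\mathrm{err}(h_t)>K/(4\kappa)$. Markov's inequality bounds its probability by $\delta$. $\square$

### 6.3. COMPETING WITH THE BEST MODEL

**Theorem 6.6.** *Consider either setting of Section 3.1, and let $0<\varepsilon\le1$ and $d\ge1$. There is a sketch with*

$$O\big(\kappa\,\varepsilon^{-2}(d+\log n)\log^3n\big)$$

*counters that has the following property. Fix any $f$ and any class $\mathcal H$ of at most $2^d$ classifiers, revealed only after the stream. Using $O(\log n)$ calls to a procedure that minimizes training mistakes over $\mathcal H$, the decoder outputs $\tilde f$ such that, with high probability,*

$$L(\tilde f)\le(1+\varepsilon)\min_{h\in\mathcal H}\mathrm{err}(h).$$

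*Proof:* Let $\eta=\varepsilon/10$. If $X\sim\mathrm{Poisson}(\mu)$, then $\mathbf E[e^{\pm\eta X}]\le\exp(\pm\eta\mu+\eta^2\mu)$. Hence, for $s>0$,

$$(1-\eta)\mu-s/\eta\le X\le(1+\eta)\mu+s/\eta$$

except with probability $2e^{-s}$. Take $s=d+O(\log n)$. With high probability, these bounds hold for the number of mistakes of every $h\in\mathcal H$ on every $\Sigma_t$.

Let $h^*$ minimize $\mathrm{err}$ over $\mathcal H$. The classifier $h_t$ makes no more mistakes on $\Sigma_t$ than $h^*$ does, so

$$(1-\eta)\lambda_t\,\mathrm{err}(h_t)\le(1+\eta)\lambda_t\,\mathrm{err}(h^*)+2s/\eta .$$

Thus part 1 of Corollary 6.5 applies with $D=(1+\varepsilon/4)\,\mathrm{err}(h^*)$ and $\Gamma=O(s/\varepsilon)$. Apply it with $\varepsilon/2$ in place of $\varepsilon$ and with $K=\Theta(\kappa s/\varepsilon^2)$, and note that $(1+\varepsilon/4)(1+\varepsilon/2)\le1+\varepsilon$. If this $K$ exceeds $n$, store $f$ exactly instead. $\square$

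By Sauer's lemma, a class of VC dimension $v$ is covered with $d=O(v\log n)$. For an example with a polynomial-time learner, identify items with binary addresses, and take the integer predictions that are constant on each part of a partition into at most $k$ prefixes. Here $d=O(k\log n)$, and dynamic programming on the prefix tree minimizes the training mistakes.

**Corollary 6.7.** *With the number of counters in Theorem 6.6, one sketch has both of the following properties for every $f$.*

1. *Given any set $\mathcal G\subset\mathbb R^n$ of at most $2^d$ vectors after the stream, the decoder achieves $L(\tilde f)\le(1+\varepsilon)\min_{g\in\mathcal G}L(g)$ with high probability.*
2. *Consider any algorithm whose estimates are determined by a $d$-bit final state, its random bits, and read-only data available to our decoder. It may make any number of passes. With exhaustive search as the learner, our expected loss is at most $1+\varepsilon$ times its expected loss, plus $n^{-c}$.*

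*For stream queries with a $\kappa$-accurate oracle, both statements hold for $\mathrm{Err}$.*

*Proof:* Clip each $g\in\mathcal G$ to $\prod_i[0,m_i]$, which cannot increase $L$. For $\alpha\in[0,1)$, consider the integer vector $(\lfloor g_i+\alpha\rfloor)_i$. It takes at most $n+1$ values as $\alpha$ varies. Its loss, averaged over $\alpha$, equals $L(g)$, because $x\mapsto|f_i-x|$ is linear between consecutive integers. Part 1 follows from Theorem 6.6, applied to the at most $(n+1)2^d$ classifiers of these integer vectors.

For part 2, the decoder draws the random bits of the competing algorithm. It takes $\mathcal G$ to be the vectors of estimates produced by the $2^d$ possible states. The competitor's actual output with those bits lies in $\mathcal G$, so part 1 applies. Our loss never exceeds $nM^2$, so a sufficiently small inverse-polynomial failure probability contributes at most $n^{-c}$. $\square$

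### 6.4. ZIPFIAN STREAMS

**Corollary 6.8.** *Suppose that the $r$-th largest count lies in $[A/(2r),\,2A/r]$ for all $r\in[n]$, where $A$ is known. Suppose that an oracle identifies the set $H$ of the $B$ most frequent items, that $0<\varepsilon\le1$, and that*

$$\varepsilon^{-1}\sqrt{n(d+\log n)\log^3n}\le B\le n/2 .$$

*Then $O(B)$ words suffice to achieve, with high probability,*

$$\mathrm{Err}(\tilde f)\le(1+\varepsilon)\min_{g\in\mathcal G}\frac1N\sum_{i\notin H}f_i\,|f_i-g_i|$$

*for any set $\mathcal G$ of at most $2^d$ vectors given after the stream.*

*Proof:* Count the items of $H$ exactly. Every other count lies in $[A/(2n),2A/B]$. On those items, the constant $w_i=\lfloor2A/B\rfloor$ is therefore a $\kappa$-accurate magnitude oracle with $\kappa=4n/B$. Apply Corollary 6.7 to them. It needs $O\big((n/B)\varepsilon^{-2}(d+\log n)\log^3n\big)=O(B)$ counters. $\square$

Our rows of Table 4.1 follow by taking $\varepsilon=1$ and using

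$$N=\Theta(A\log n),\qquad\sum_{r>B}(A/r)^2=O(A^2/B),\qquad\sum_{r>B}(A/r)^{3/2}=O(A^{3/2}/\sqrt B).$$

## 7. OPTIMALITY OF THE SPACE BOUND

For $d\ge\log n$, the next theorem matches part 1 of Corollary 6.7 up to a factor $O(\log^4n)$. It applies to all one-pass algorithms, linear or not.

**Theorem 7.1.** *Let $d\ge1$ and $\kappa\ge2$ be integers, let $0<\varepsilon\le1/16$, and let $n\ge\kappa^3d/\varepsilon^4$ be a multiple of $d$. Consider a one-pass algorithm for insertion-only streams with counts at most $\kappa n$. It has $S$ bits of memory, free random bits and a $\kappa$-accurate magnitude oracle, and it receives a set $\mathcal G$ of at most $2^d$ vectors after the stream. Suppose that on every input it achieves $\mathrm{Err}(\tilde f)\le(1+\varepsilon)\min_{g\in\mathcal G}\mathrm{Err}(g)$ with probability at least $1-1/n$. Then*

$$S>\frac{\kappa d}{4096\,\varepsilon^2}.$$

Put $\gamma=16\varepsilon$, and let $X$ be uniform on $\{\pm1\}^n$. Independently for each $i$, let $Y_i=0$ with probability $1-1/\kappa$. Otherwise let $Y_i=X_i$ with probability $(1+\gamma)/2$, and $Y_i=-X_i$ with the remaining probability. Then $\mathbf E[X_i\mid Y_i]=\gamma Y_i$.

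We measure information in nats. The divergence of a sign with mean $x$ from a uniform sign is

$$\phi(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)} .$$

In particular, $\phi(x)\ge x^2/2$ and $\phi(\gamma x)\le\gamma^2\phi(x)$.

**Lemma 7.2.** *If $Z$ is a function of $X$ with at most $2^S$ values, then $I(Y;Z)\le\gamma^2S/\kappa$.*

*Proof:* Let $\mu_i=\mathbf E[X_i\mid Z,X_{<i}]$. The $Y_i$ are independent, and $Y_{<i}$ is generated from $X_{<i}$ by independent noise. By the chain rule and data processing,

$$I(Y;Z)=\sum_iI(Y_i;Z,Y_{<i})\le\sum_iI(Y_i;Z,X_{<i})=\frac1\kappa\sum_i\mathbf E[\phi(\gamma\mu_i)]\le\frac{\gamma^2}\kappa\sum_i\mathbf E[\phi(\mu_i)].$$

The last sum equals $I(X;Z)$, which is at most $S$. $\square$

*Proof of Theorem 7.1:* Split $[n]$ into $d$ equal blocks, and let $b(i)$ be the block of $i$. Draw $\sigma\in\{\pm1\}^d$ uniformly and independently of $(X,Y)$, and put $Y_i'=\sigma_{b(i)}Y_i$. By symmetry, $Y'$ is independent of $\sigma$.

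**The input.** The first part of the stream inserts item $i$ exactly $n+(1+X_i)/2$ times. The second part inserts each item with $Y_i\ne0$ another $(\kappa-1)n-1$ times. Set $(\beta_i,c_i)=(n,1)$ if $Y_i=0$, and $(\beta_i,c_i)=(\kappa n-1,\kappa)$ otherwise. Then

$$f_i=\beta_i+\frac{1+X_i}2,\qquad|f_i-c_in|\le1 .$$

The constant oracle $w_i=\kappa n$ is $\kappa$-accurate. For each $v\in\{\pm1\}^d$, the set $\mathcal G$ contains the vector $g^v$ with $g_i^v=\beta_i$ if $Y_i=0$, and $g_i^v=\beta_i+(1+v_{b(i)}Y_i')/2$ otherwise. Both $\mathcal G$ and the second part of the stream are determined by $Y'$.

**What the algorithm must achieve.** Clipping $\tilde f_i$ to $[\beta_i,\beta_i+1]$ cannot increase the error, so write $\tilde f_i=\beta_i+(1+\xi_i)/2$ with $|\xi_i|\le1$. Define

$$\ell(\tilde f)=\sum_ic_i(1-X_i\xi_i).$$

Since $|f_i-\tilde f_i|=(1-X_i\xi_i)/2$, we have $|\ell(\tilde f)-2L(\tilde f)/n|\le2$. The same applies to each $g^v$.

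Let $\bar c=\mathbf E\sum_ic_i\le2n$. The vector $g^\sigma$ has $\xi_i=Y_i$ whenever $Y_i\ne0$, so $\mathbf E[\ell(g^\sigma)]=\bar c-\gamma n$. We always have $\ell\le2\sum_ic_i$, so failures of the algorithm contribute at most $2\bar c/n\le4$ to its expected value of $\ell$. Hence

$$\mathbf E[\ell(\tilde f)]\le(1+\varepsilon)(\bar c-\gamma n+2)+2+4\le\bar c-\gamma n+2\varepsilon n+10,$$

which means that

$$\mathbf E\sum_ic_iX_i\xi_i\ge14\varepsilon n-10. \tag{7.1}$$

Fix the random bits of the algorithm so that (7.1) still holds. Let $Z$ be its state after the first part of the stream. Then $Z$ is a function of $X$, and $\xi$ is a function of $(Z,Y')$.

**What $S$ bits allow.** We split the left side of (7.1) by writing $X_i=(X_i-\gamma Y_i)+\gamma Y_i$.

Given $(Y,\sigma)$, the variables $X_i-\gamma Y_i$ are independent and centered, and each has a range of length $2$. The vector $\xi$ is one of at most $2^S$ fixed vectors. Hoeffding's lemma and the standard bound on a maximum of sub-Gaussian variables give

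$$\mathbf E\sum_ic_i(X_i-\gamma Y_i)\xi_i\le\kappa\sqrt{2nS}. \tag{7.2}$$

For the other term, let $\nu_b=\mathbf E[\sigma_b\mid Z,Y']$. The signs $\sigma_b$ are independent, and $\sigma$ is independent of $Y'$ and also of $(Y,Z)$. With Lemma 7.2, this gives

$$\frac12\sum_b\mathbf E[\nu_b^2]\le I(\sigma;Z,Y')=I(\sigma;Z\mid Y')\le I(\sigma,Y';Z)=I(Y;Z)\le\frac{\gamma^2S}\kappa .$$

Let $N_b$ be the number of items in block $b$ with $Y_i\ne0$. It is binomial with parameters $n/d$ and $1/\kappa$. Since $n/d\ge\kappa$, we have $\mathbf E[(\kappa N_b)^2]\le2(n/d)^2$. Conditioning on $(Z,Y')$ and applying Cauchy-Schwarz,

$$\gamma\,\mathbf E\sum_ic_iY_i\xi_i\le\gamma\sum_b\mathbf E\big[|\nu_b|\,\kappa N_b\big]\le2\gamma^2n\sqrt{\frac S{\kappa d}}. \tag{7.3}$$

Suppose that $S\le\kappa d/(4096\varepsilon^2)$. Then (7.3) is at most $8\varepsilon n$, and (7.2) is at most $\varepsilon n$ because $n\ge\kappa^3d/\varepsilon^4$. Together with (7.1), this gives $5\varepsilon n\le10$, which contradicts $n\ge8/\varepsilon^4$. $\square$
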